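# Entanglement-Assisted Quantum Differential Privacy from Classical Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Entanglement-assisted quantum differential privacy (EA-QDP) protects a quantum record against an adversary who keeps a system entangled with it. The guarantee concerns an ideal channel, and imperfect hardware can violate it. We ask which mechanisms can be built so that privacy does not depend on the quantum hardware working correctly. In our model, an isolated device measures the record together with half of a pre-shared entangled state. Only the classical outcome leaves the device, and it passes through a trusted classical randomizer.

We prove that these are exactly the mechanisms with a finite EA-QDP parameter. Every $\varepsilon$-EA-QDP mechanism between finite-dimensional systems is realized exactly by randomized response, with a classical privacy parameter of at most $\min\{27\varepsilon,\frac32\varepsilon+15\}$, whatever the dimensions. The factor $\frac32$ is optimal: for every $\varepsilon\ge21$, some mechanism requires $\frac32\varepsilon-15$ from every classical randomizer. We also obtain a one-shot quantum reverse Shannon theorem whose cost does not depend on the error. With shared entanglement, $2I_{\max}+16$ bits simulate any channel of max-information $I_{\max}$ to any accuracy, and exactly if its EA-QDP parameter is finite. The factor $2$ is optimal as well. The shared states are finite-dimensional, but we bound neither their size nor the computation.

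## 1. Introduction

Differential privacy limits what a released output reveals about a sensitive record. Its simplest mechanism is randomized response [2], which occasionally replaces the true answer by a random one. A user can inspect this mechanism in full, and its guarantee holds however the answer was computed.

Quantum differential privacy [3], [4] extends the requirement to channels that release quantum states. Li, Guan and Ying [1] recently showed that the usual definition can fail completely if the adversary holds a reference system entangled with the input. They introduced EA-QDP to cover such adversaries and characterized it by a matrix inequality. Their experiments also exposed a second problem. A hardware implementation of a correctly calibrated global depolarizing mechanism let the adversary guess with accuracy $56.1\%$, where the ideal channel permits $51.8\%$ [1, Sec. 6.3].

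Small implementation errors are hard to exclude, and they matter because pure privacy constrains even very unlikely outcomes. It would be safer to let a classical component enforce privacy and to rely on quantum hardware only for utility. This raises three questions. *Which quantum mechanisms admit such an implementation? How much privacy does the conversion cost? How much classical communication does it need?*

We show that EA-QDP is both necessary and sufficient. Any EA-QDP mechanism can be reproduced exactly by measuring the record jointly with pre-shared entanglement, applying randomized response to the outcome, and decoding. The worst-case price is a factor $\frac32$ in the privacy parameter, up to an additive constant.

The main obstacle is exactness. Teleportation [5] is exact, but its cost grows with the dimension. One-shot reverse Shannon protocols [7], [8], [9] have a cost governed by the max-information, but their overhead grows as the error tends to zero. We remove this dependence by placing the receiver's possible decodings in free position, in the sense of free probability. The error of the natural encoding measurement can then be cancelled to all orders without enlarging the message.

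Our contributions are the following.

1. **A structure theorem for EA-QDP.** Every $\varepsilon$-EA-QDP mechanism is implemented exactly by shared entanglement and randomized response on $O(e^\varepsilon)$ symbols, with parameter at most $\frac32\varepsilon+15$. For small $\varepsilon$, one bit with parameter $2\varepsilon+O(\varepsilon^2)$ suffices (Theorem 2).
2. **Error-independent channel simulation.** With shared entanglement, $2I_{\max}+16$ bits simulate any channel to any accuracy, and exactly when its EA-QDP parameter is finite (Theorem 3).
3. **Matching lower bounds.** Neither the factor $\frac32$ nor the factor $2$ can be lowered in the worst case, even for channels with classical output (Theorem 4).

Sec. 2 fixes notation, Sec. 3 gives the threat model, and Sec. 4 works through an example. Sec. 5 states the results, Sec. 6 discusses related work, and Sec. 7 concludes. The longer proofs are in the appendix.

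## 2. Preliminaries

### 2.1. Quantum Channels

All physical systems and classical alphabets are finite. We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the normalized trace, and we identify scalars with multiples of the identity.

*Choi matrices.* A channel $\mathcal E$ from $S$ to $B$ has Choi matrix $J_{\mathcal E}=(\mathcal I_R\otimes\mathcal E)(|\Omega\rangle\langle\Omega|)$, where $|\Omega\rangle=\sum_j|j\rangle_R|j\rangle_S$. The replacement channel $\mathcal R_\omega$ always outputs the state $\omega$ and has Choi matrix $I\otimes\omega$. The error of a simulation is half the diamond norm of the difference of the two channels.

*Max-information.* Following [10], [11], let
$$\Gamma(\mathcal E)=\min\{\operatorname{Tr}\omega_0:\ J_{\mathcal E}\le I\otimes\omega_0\},\qquad I_{\max}(\mathcal E)=\log_2\Gamma(\mathcal E).$$
For a classical channel $W$, this gives $\Gamma(W)=\sum_y\max_xW(y|x)$.

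### 2.2. Differential Privacy

The local privacy parameter $\varepsilon(W)$ of a classical channel is the least $\varepsilon$ such that $W(y|x)\le e^\varepsilon W(y|x')$ for all $x,x',y$.

*Randomized response.* The channel $\mathrm{RR}_{N,p}$ acts on $N$ symbols. With probability $p$ it outputs a uniformly random symbol, and otherwise it outputs its input. Thus $\mathrm{RR}_{N,0}$ is noiseless, and for $p>0$,
$$e^{\varepsilon(\mathrm{RR}_{N,p})}=1+N(1-p)/p\le N/p.\tag{1}$$

**Definition 1 (EA-QDP [1]).** A channel $\mathcal E$ is $\varepsilon$-EA-QDP if $(\mathcal I\otimes\mathcal E)(\rho_{RS})\le e^\varepsilon(\mathcal I\otimes\mathcal E)(\sigma_{RS})$ for every system $R$ and all states with $\rho_R=\sigma_R$. The least such $\varepsilon$ is $\varepsilon^*_{\rm EA}(\mathcal E)$.

By [1, Theorem 3], $\mathcal E$ is $\varepsilon$-EA-QDP if and only if some $\omega_0\ge0$ satisfies
$$J_{\mathcal E}\le I\otimes\omega_0\le e^\varepsilon J_{\mathcal E}.\tag{2}$$
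That theorem is stated for $B=S$. The general case follows by embedding $S$ and $B$ in one space and precomposing with a channel onto $S$ that fixes the states on $S$.

## 3. Threat Model

*The quantum system.* A mechanism is carried out in four steps.

1. A state $\psi_{AA'}$ is distributed. The data holder gets $A$ and the receiver gets $A'$.
2. An encoder measures the record $S$ together with $A$, using a POVM $\{M_x\}$.
3. The outcome $x$ passes through a classical channel $W$, whose output $y$ is released.
4. The receiver applies a decoding channel $\mathcal D_y$ from $A'$ to $B$.

*What is trusted.* We trust $W$ and the secrecy of its random coins. We also assume that the encoder is isolated, so that its only output is the symbol it hands to $W$.

*Adversary's capability.* The adversary may choose the shared state, independently of the secret, and may replace the encoder by any measurement. It receives $A'$ and $y$, keeps any reference system entangled with the record, and measures all of these jointly.

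## 4. Motivating Example: Teleportation with Noisy Keys

Consider a qubit mechanism that applies the Pauli matrix $\sigma_\alpha$ with probability $w_\alpha$. To implement it, teleport the qubit, but multiply the two-bit correction key by a random Pauli label drawn from $w$ before releasing it. The receiver obtains exactly the intended output.

The classical channel acting on the key has parameter $\ln(\max_\alpha w_\alpha/\min_\alpha w_\alpha)$. This equals the EA-QDP parameter found in [1, Theorem 5]. Pauli mechanisms can therefore be enforced classically at no cost.

The same idea does not handle general mechanisms. In dimension $d$, the channel $\rho\mapsto(3I+\rho^\top)/(3d+1)$ is $\ln2$-EA-QDP by (2). It maps orthogonal states to outputs at trace distance $1/(3d+1)$. Teleporting its input or output with $\varepsilon'$-private randomized response on the $d^2$ keys leaves a trace distance of at most $e^{\varepsilon'}/d^2$. That approach needs $\varepsilon'\ge\ln d-O(1)$, so a dimension-free result requires an encoder adapted to the mechanism.

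## 5. Classically Enforced Quantum Privacy

**Definition 2 (Classical privacy cost).** Let $\operatorname{Impl}(W)$ be the set of channels
$$\rho\mapsto\sum_{x,y}W(y|x)\,\mathcal D_y\Big(\operatorname{Tr}_{SA}\big[(M_x\otimes I_{A'})(\rho\otimes\psi_{AA'})\big]\Big),$$
over all finite-dimensional $\psi$, $\{M_x\}$ and $\{\mathcal D_y\}$. Define
$$\varepsilon^*_{\rm cl}(\mathcal E)=\inf\{\varepsilon(W):\ \mathcal E\in\operatorname{Impl}(W)\}.$$

The set $\operatorname{Impl}(W)$ is convex, because $\psi$ can include a shared coin. We first check that $W$ alone guarantees privacy.

**Theorem 1 (Soundness).** *For every shared state and every encoder, the channel from $S$ to the receiver's view $(A',y)$ is $\varepsilon(W)$-EA-QDP. In particular, $\varepsilon^*_{\rm EA}\le\varepsilon^*_{\rm cl}$.*

*Proof.* Take two inputs with equal marginals on $R$. Let $\rho_x$ and $\sigma_x$ be the corresponding subnormalized states of $RA'$ after outcome $x$. Then $\sum_x\rho_x=\sum_x\sigma_x=:\theta$. For each $y$,
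$$\sum_xW(y|x)\rho_x\le\max_xW(y|x)\,\theta\le e^{\varepsilon(W)}\min_xW(y|x)\,\theta\le e^{\varepsilon(W)}\sum_xW(y|x)\sigma_x.$$
Decoding preserves this inequality. ∎

### 5.1. Implementing an Arbitrary Mechanism

Our main result is a converse to Theorem 1.

**Theorem 2 (Randomized response is universal).** *Let $\mathcal E$ be $\varepsilon$-EA-QDP.*

*(a) There are $N\le2^{19}e^\varepsilon$ and $p>0$ such that $\mathcal E\in\operatorname{Impl}(\mathrm{RR}_{N,p})$ and $\varepsilon(\mathrm{RR}_{N,p})\le\frac32\varepsilon+15$.*

*(b) If $\varepsilon<\ln2$, then $\mathcal E$ is implemented by binary randomized response with parameter $\ln\frac{e^\varepsilon}{2-e^\varepsilon}$.*

*Sketch of proof.* By (2), we have $c\,I\otimes\omega\le J_{\mathcal E}\le\Gamma\,I\otimes\omega$ for a state $\omega$, with $\Gamma/c=O(e^\varepsilon)$. We subtract a replacement channel of weight $p=c/4$, which randomized response will supply. We then simulate the remainder with $N=O(\Gamma\min\{\Gamma,1/c\})$ messages. The minimum is at most $\sqrt{\Gamma/c}$, so $N/p=O(e^{3\varepsilon/2})$. The simulation error tends to zero while $N$ stays fixed, and convexity then gives an exact implementation.

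The bound in (b) is at most $4\varepsilon$ for $\varepsilon\le0.6$, and the bound in (a) is at most $27\varepsilon$ for $\varepsilon\ge0.6$. Hence the two privacy parameters are equivalent.

**Corollary 1.** *For every channel,*
$$\varepsilon^*_{\rm EA}\le\varepsilon^*_{\rm cl}\le\min\{27\,\varepsilon^*_{\rm EA},\ \tfrac32\varepsilon^*_{\rm EA}+15\}.$$

The construction also applies without a privacy constraint.

**Theorem 3 (Error-independent simulation).** *For every channel $\mathcal N$ there is $N\le2^{16}\Gamma(\mathcal N)^2$ such that, for every $\delta>0$, shared entanglement and a noiseless message with $N$ values simulate $\mathcal N$ with error at most $\delta$. If $\varepsilon^*_{\rm EA}(\mathcal N)<\infty$, error zero is attained.*

*Remark 1.* Error zero needs some assumption. Consider the channel that maps $j\in\{1,\dots,n\}$ to $|\phi_j\rangle=\sqrt{1-1/n}\,|0\rangle+n^{-1/2}|j\rangle$. It has $\Gamma\le4$. In an exact simulation, restrict $A'$ to the support of its state, and let $H_{y,j}\subseteq A'$ be the subspace that decoder $y$ maps to $\phi_j$. For fixed $y$ these subspaces are linearly independent, since the $\phi_j$ are. For fixed $j$ they span $A'$. Counting dimensions gives $N\ge n$.

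### 5.2. Optimality

**Theorem 4 (The factors $\frac32$ and $2$ are optimal).**

*(a) For every $\varepsilon\ge21$, some $\varepsilon$-EA-QDP mechanism with classical output has $\varepsilon^*_{\rm cl}\ge\frac32\varepsilon-15$.*

*(b) For every integer $m\ge2^{14}$, some channel with classical output, finite EA-QDP parameter and $\Gamma\le2m$ needs more than $2^{-16}m^2$ messages for entanglement-assisted simulation with error at most $1/m$.*

*Sketch of proof.* The mechanism is a measurement built from many almost free projections of normalized trace $1/m$, mixed with a fraction $1/m$ of uniform noise. It has $e^{\varepsilon}\le2m^2$. Given an implementation, we construct an observable on the reference and the receiver's system whose mean is zero by no-signalling. If $\Gamma(W)\ll m^2$, accurate decoding forces this mean to be positive. Thus $\sum_y\max_xW(y|x)=\Omega(m^2)$. Accuracy also forces $\sum_y\min_xW(y|x)=O(1/m)$, and so $e^{\varepsilon(W)}=\Omega(m^3)$.

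## 6. Related Work

*Quantum differential privacy.* The definition of EA-QDP and the characterization (2) are due to [1], which also identifies the parameter with the projective mutual information of [13]. Angrisani and Kashefi [14] relate locally private measurements to quantum statistical queries. Bhalerao, Nuradha and Leditzky [15] show that sufficiently private channels break entanglement, below a threshold that depends on the dimension. Theorem 2 reproduces the whole channel from one copy of the record, at every privacy level.

*Compression of private mechanisms.* Classical local randomizers can be compressed by rejection sampling and related methods [16], [17], and Liu, Chen, Özgür and Li [18] do so exactly. These methods test many shared candidates against a known input. An unknown quantum input is disturbed by such tests. Theorem 2(b) needs only one test, and adapts the one-bit idea of Bassily and Smith [16].

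*Channel simulation.* The quantum reverse Shannon theorem [6], [7] gives the asymptotic cost of simulation with vanishing error. With no-signalling assistance, exact one-shot simulation needs precisely $\lceil\Gamma\rceil$ messages [10], [11]. For classical channels, shared randomness attains the corresponding rate asymptotically [12]. Oufkir, Fawzi and Berta [9] round no-signalling strategies to entangled ones, using convex splitting [8] for fully quantum channels. To our knowledge, no earlier bound for general quantum channels with entanglement assistance is independent of both the error and the dimension.

*Techniques.* Letting the message select a subsystem comes from port-based teleportation [19] and convex splitting [8]. We replace their tensor factors by free subalgebras. Our flattening step is a variant of the use of embezzling states [20] by Anshu and Jain [21]. The matrix models are Voiculescu's [22], and Lemma 1 is the standard argument behind his norm inequality for free sums and its operator-valued form [23], [24].

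## 7. Conclusion

Given shared entanglement, a classical randomizer can enforce the privacy of a quantum mechanism exactly when the mechanism satisfies EA-QDP. The worst-case cost is $\frac32\varepsilon$ up to an additive constant. Our results concern pure privacy for one record, and the constants are not optimized. We do not determine the optimal ratio as $\varepsilon\to0$, or the entanglement and computation that the implementations require.

## Appendix A. Deferred Proofs

### A.1. Tools

*Free products [25].* Let $\mathbb M_f$ denote the $f\times f$ matrices. Let $\mathcal P$ be the unital algebraic free product of finitely many copies $\mathbb M_f^{(y)}$, with its free product trace $\operatorname{tr}$. It acts boundedly on $\mathcal H=L^2(\mathcal P,\operatorname{tr})$, and $\operatorname{tr}a=\langle v,av\rangle$ for the vacuum vector $v$.

We allow coefficients in an operator algebra $\mathcal B$. Put $\mathcal A_y=\mathcal B\otimes\mathbb M_f^{(y)}$ and $\mathbb E=\mathrm{id}\otimes\operatorname{tr}$. A *letter* of index $y$ is an element $a\in\mathcal A_y$ with $\mathbb Ea=0$. A *reduced word* is a nonempty product of letters in which neighbouring indices differ. Freeness means that $\mathbb E$ vanishes on reduced words.

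Let $e_y$ project onto the closed span in $\mathcal H$ of the reduced words beginning with index $y$, and put $\bar e_y=1-e_y$. The $e_y$ are mutually orthogonal, and
$$\bar e_ya\bar e_y=\mathbb E(a)\,\bar e_y\qquad(a\in\mathcal A_y).\tag{3}$$
A letter $a$ of index $y$ therefore satisfies $a\bar e_y=e_ya\bar e_y$ and $\|a\bar e_y\|^2\le\|\mathbb E(a^\dagger a)\|$. Applying the first identity letter by letter gives
$$e_ywe_y=0\quad\text{for every reduced word }w\text{ that neither begins nor ends with index }y.\tag{4}$$

*Matrix models [22], [23].* There are unital $*$-homomorphisms $\pi^{(q)}:\mathcal P\to\mathbb M_{fq}$ such that $\operatorname{tr}\pi^{(q)}(a)\to\operatorname{tr}a$ as $q\to\infty$, for every $a\in\mathcal P$. They are obtained by conjugating $\mathbb M_f\otimes I_q$ with independent Haar unitaries.

**Lemma 1.** *If $\bar e_yx_y\bar e_y=0$ for every $y$, then*
$$\Big\|\sum_yx_y\Big\|\le\max_y\|x_y\|+\Big\|\sum_y\bar e_yx_y^\dagger x_y\bar e_y\Big\|^{1/2}+\Big\|\sum_y\bar e_yx_yx_y^\dagger\bar e_y\Big\|^{1/2}.$$

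*Proof.* Write $x_y=e_yx_ye_y+e_yx_y\bar e_y+\bar e_yx_ye_y$. The first terms form a direct sum. The second terms have orthogonal ranges, and so do the adjoints of the third. ∎

**Lemma 2.** *Let $G_1,\dots,G_k\ge0$ be matrices whose sum $G$ satisfies $\operatorname{tr}|G-1|\le\eta\le1$. There is a POVM $\{G_i'\}$ with $\|G'_i\|\le\|G_i\|+1/k$ and $\sum_i\operatorname{tr}|G'_i-G_i|\le4\sqrt\eta$.*

*Proof.* Put $H=\max(G,1)^{-1/2}$ and $G_i'=HG_iH+(1-HGH)/k$. We have $G_i-HG_iH=(1-H)G_i+HG_i(1-H)$. By Cauchy–Schwarz,
$$\sum_i\operatorname{tr}|G_i-HG_iH|\le2\big(\operatorname{tr}G\cdot\operatorname{tr}[G(1-H)^2]\big)^{1/2}\le2\sqrt{2\eta}.$$
Finally, $1-HGH=(1-G)_+$ has normalized trace at most $\eta$. ∎

### A.2. A Measurement with Prescribed Marginals

**Lemma 3.** *Let $\Gamma\ge1$ and $0\le c\le\frac12$. Let $K\in\mathbb M_r\otimes\mathbb M_f$ satisfy $c\le K\le\Gamma$ and $(\mathrm{id}\otimes\operatorname{tr})K=1$. Let $N=3n$ with $n\ge1296\,\Gamma\min\{\Gamma,1/c\}$, where $1/0=\infty$. For every $\eta>0$ there are $q$, unital $*$-embeddings $\pi_1,\dots,\pi_N:\mathbb M_f\to\mathbb M_{fq}$, and a POVM $\{E_y\}_{y=1}^N$ in $\mathbb M_r\otimes\mathbb M_{fq}$ such that*
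$$\big|\operatorname{tr}[E_y\,(\mathrm{id}\otimes\pi_y)(a)]-\operatorname{tr}(Ka)/N\big|\le\eta\|a\|\qquad(a\in\mathbb M_r\otimes\mathbb M_f).\tag{5}$$

*Proof.* We first solve the problem with $\eta=0$ in the norm closure of $\mathbb M_r\otimes\mathcal P$, using $N$ free copies. Let $K_y\in\mathcal A_y$ be the copies of $K$. The operators $K_y/N$ have the right marginals, and we must correct their sum.

*Three colours.* Split the indices into three colours of size $n$. The letters $L_y=K_y-1$ satisfy $\|L_y\|\le\Gamma$ and $\mathbb EL_y^2\le\Gamma$. Let $\bar L_h$ be their average over colour $h$. By Lemma 1,
$$\|\bar L_h\|\le\Gamma/n+2\sqrt{\Gamma/n}\le s:=3\sqrt{\Gamma/n}\le\tfrac1{12}.$$

Let $\mathcal W_{gg'}$ be the closed span of the reduced words with first colour $g$ and last colour $g'$. Consider $3\times3$ arrays $Z$ with $Z_{gg'}\in\mathcal W_{gg'}$ and $Z_{gg'}^\dagger=Z_{g'g}$. They form a real Banach space under the norm $|Z|=\sum_{g,g'}\|Z_{gg'}\|$. An array also stands for the sum of its entries, a Hermitian operator of norm at most $|Z|$.

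Choose a colour $h(g,g')=h(g',g)$ outside $\{g,g'\}$ for each pair. Let $Z_h$ keep the entries assigned to $h$, so that $\sum_h|Z_h|=|Z|$. If $y$ has colour $h$, the products $L_yZ_h$, $Z_hL_y$, $L_yZ_hL_y$ and $Z_hL_yZ_h$ concatenate reduced words into reduced words. We regard these products as arrays by filing each product of entries under its first and last colours.

*Case 1: $n\ge1296\,\Gamma^2$.* For $y$ of colour $h$, put
$$NE_y=K_y+K_yZ_hK_y.$$
Expanding $K_y=1+L_y$ gives
$$\sum_yE_y=1+\tfrac13\Big(Z+\sum_h\bar L_h+T(Z)\Big),\tag{6}$$
where
$$T(Z)=\sum_h\Big(\bar L_hZ_h+Z_h\bar L_h+\frac1n\sum_{y\text{ of colour }h}L_yZ_hL_y\Big).$$

Let $w$ be an entry of $Z_h$ and put $x_y=L_ywL_y$. By (3) and (4), $x_y\bar e_y=(L_y\bar e_y)\,w\,(L_y\bar e_y)$. This operator has range in $e_y$ and norm at most $\Gamma\|w\|$. The same holds for $x_y^\dagger\bar e_y$. Lemma 1 gives
$$\Big\|\frac1n\sum_yx_y\Big\|\le\Big(\frac{\Gamma^2}n+\frac{2\Gamma}{\sqrt n}\Big)\|w\|\le\frac{\|w\|}{12}.$$
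So the linear map $T$ has norm at most $2s+\frac1{12}\le\frac14$.

*Case 2: $n\ge1296\,\Gamma/c$.* Put $X_h=Z_h/(2-2c)$, so that $|X_h|\le|Z_h|$. Define
$$\begin{aligned}NE_y&=(1+X_h)(K_y-c)(1+X_h)+c-(1-c)X_h^2\\&=K_y+Z_h+X_hL_y+L_yX_h+X_hL_yX_h.\end{aligned}$$
Then (6) holds with $T(Z)=\sum_h(X_h\bar L_h+\bar L_hX_h+X_h\bar L_hX_h)$. On the ball $|Z|\le\frac12$, this map has Lipschitz constant at most $3s\le\frac14$.

*Normalization.* In both cases $T(0)=0$, and $Z\mapsto-\sum_h\bar L_h-T(Z)$ is a contraction of the ball $|Z|\le6s$ into itself. Take $Z$ to be its fixed point. Then $\sum_yE_y=1$ by (6).

*Positivity.* In Case 1, (4) gives $Z_h=\bar e_yZ_h+e_yZ_h\bar e_y$, and (3) gives $\|K_y^{1/2}\bar e_y\|\le1$. Hence
$$\|K_y^{1/2}Z_hK_y^{1/2}\|\le2\sqrt\Gamma\cdot6s=36\,\Gamma/\sqrt n\le1.$$
It follows that $NE_y=K_y^{1/2}(1+K_y^{1/2}Z_hK_y^{1/2})K_y^{1/2}\ge0$. In Case 2, $\|X_h\|^2\le36s^2\le c/4$, so the first expression for $NE_y$ is positive.

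*Marginals.* Let $w$ lie in the closed span of the reduced words not beginning with $y$. For $b\in\mathcal A_y$, splitting $b=\mathbb Eb+(b-\mathbb Eb)$ shows that $\operatorname{tr}(bw)=0$. Every term of $NE_y-K_y$ has the form $b'wb''$ for such a $w$, with $b',b''\in\mathcal A_y$. By cyclicity of the trace, $\operatorname{tr}(E_ya)=\operatorname{tr}(K_ya)/N$ for all $a\in\mathcal A_y$.

*Passing to matrices.* Approximate $E_y^{1/2}$ in norm by $p_y\in\mathbb M_r\otimes\mathcal P$, and put $G_y=(\mathrm{id}\otimes\pi^{(q)})(p_y^\dagger p_y)$. Let $\pi_y$ be the restriction of $\pi^{(q)}$ to the $y$-th copy. For a good approximation and then large $q$, the $G_y$ satisfy (5) with arbitrarily small error, and $\operatorname{tr}(\sum_yG_y-1)^2$ is arbitrarily small. Lemma 2 turns them into the required POVM. ∎

### A.3. From the Measurement to a Protocol

Call a state *dyadic* if $\omega=\sum_a\omega_a|a\rangle\langle a|$ in some orthonormal basis, where $\omega_a=2^{\ell_a}/f$, the $\ell_a\ge0$ are integers, and $f=\sum_a2^{\ell_a}$. Given $\omega_0>0$, round each eigenvalue up to the least eigenvalue times a power of two. This gives a dyadic state $\omega$ and a number $\Gamma_0$ with
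$$\omega_0\le\Gamma_0\,\omega<2\omega_0.\tag{7}$$

**Lemma 4.** *Let $\omega$ be dyadic, $\Gamma\ge1$ and $0\le c\le\frac12$. Put*
$$N=3\lceil5184\,\Gamma\min\{\Gamma,1/c\}\rceil\le2^{14}\,\Gamma\min\{\Gamma,1/c\}.$$
*If a channel $\mathcal N$ satisfies $c\,I\otimes\omega\le J_{\mathcal N}\le\Gamma\,I\otimes\omega$, then $(1-p)\mathcal N+p\mathcal R_\omega$ lies in the closure of $\operatorname{Impl}(\mathrm{RR}_{N,p})$ for every $p\in[0,1]$.*

*Proof. Flattening.* Let $\ell=\max_a\ell_a$ and fix an integer $\Lambda>2\ell$. Let $F$ have basis $|a,u\rangle$ with $u\in\{0,1\}^{\ell_a}$, so that $\dim F=f$. Let $\Xi$ have as its basis the bit strings $t$ of length $0\le|t|<\Lambda$. Put
$$\xi=\frac1\Lambda\sum_t2^{-|t|}|t\rangle\langle t|,\qquad\tau_0=\xi\otimes I_F/f.$$

Concatenation defines an isometry $U:|t\rangle|a,u\rangle\mapsto|a\rangle_B|ut\rangle$. Let $\mathcal D$ apply $U$ and discard the string. Then $\mathcal D(\tau_0)=\omega$. Let $\Pi$ project onto the strings with length in $[\ell,\Lambda)$. The range of $U$ contains the range of $I_B\otimes\Pi$, and on the latter the diagonal operator $U\tau_0U^\dagger$ equals $\omega\otimes\xi\Pi$.

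Define
$$K_0=\omega^{-1/2}J_{\mathcal N}\,\omega^{-1/2}-c,\qquad K_1=U^\dagger(K_0\otimes\Pi)U.$$
Both lie between $0$ and $\Gamma-c$. Let $\mathbb E$ be the normalized partial trace over $F$. Then
$$\mathbb EK_1=\sum_a\omega_a\langle a|K_0|a\rangle\otimes\Pi_a,$$
where $\Pi_a$ projects onto the strings with $\ell\le\ell_a+|t|<\Lambda$. Since $\sum_a\omega_a\langle a|K_0|a\rangle=1-c$, the operator $\Delta=1-c-\mathbb EK_1$ lies between $0$ and $1$. It vanishes on strings with length in $[\ell,\Lambda-\ell)$.

Put $K=c+K_1+\Delta\otimes I_F$. Then $c\le K\le2\Gamma$ and $\mathbb EK=1$. Moreover,
$$(\mathcal I\otimes\mathcal D)(\tau_0^{1/2}K\tau_0^{1/2})=c\,I\otimes\omega+(1-\ell/\Lambda)(J_{\mathcal N}-c\,I\otimes\omega)+\Delta',\tag{8}$$
where $\Delta'\ge0$ has trace at most $2\ell\dim(R)/\Lambda$. The right side tends to $J_{\mathcal N}$ as $\Lambda\to\infty$.

*The protocol.* Apply Lemma 3 to $K$, with $2\Gamma$ in place of $\Gamma$ and with $\mathbb M_r$ acting on $R\otimes\Xi$. Let $A'=\Xi\otimes\mathbb C^{fq}$, and share the canonical purification of $\tau=\xi\otimes I/(fq)$. The encoder measures $\{E_y^\top\}$ on $SA$. The resulting map from $S$ to $A'$ for outcome $y$ has Choi matrix $\tau^{1/2}E_y\tau^{1/2}$.

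The embedding $\pi_y$ identifies $\mathbb C^{fq}$ with $F\otimes\mathbb C^q$. Decoder $y$ discards $\mathbb C^q$ and applies $\mathcal D$. If the message is noiseless, (5) shows that the Choi matrix of the protocol tends to (8) as $\eta\to0$. If the message is replaced by an independent symbol, the output is $\mathcal D_y(\tau)=\omega$. Letting $\eta\to0$ and then $\Lambda\to\infty$ proves the lemma. ∎

### A.4. Proofs of Theorems 2 and 3

We restrict $B$ to the support of the channel's output on $I$, so that $\omega_0>0$ below. In a finite-dimensional affine space, a convex set contains every interior point of its closure [26, Theorem 6.3]. We apply this to $\operatorname{Impl}(W)$, inside the space of Hermitian $J$ with $\operatorname{Tr}_BJ=I$.

*Theorem 2(a).* By (2) and (7),
$$c_0\,I\otimes\omega\le J_{\mathcal E}\le\Gamma_0\,I\otimes\omega,\qquad c_0=\Gamma_0/(2e^\varepsilon),$$
with $\omega$ dyadic. Taking partial traces gives $c_0\le1\le\Gamma_0$.

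Put $p=c_0/4$. Every $J'$ near $J_{\mathcal E}$ lies between $\frac{c_0}2I\otimes\omega$ and $2\Gamma_0I\otimes\omega$. Thus $(J'-p\,I\otimes\omega)/(1-p)$ is the Choi matrix of a channel that satisfies Lemma 4 with $c=p$ and $\Gamma=3\Gamma_0$.

A whole neighbourhood of $\mathcal E$ therefore lies in the closure of $\operatorname{Impl}(\mathrm{RR}_{N,p})$, for one fixed $N$. Hence $\mathcal E\in\operatorname{Impl}(\mathrm{RR}_{N,p})$. Since $\Gamma/c=24e^\varepsilon$,
$$N\le2^{14}\,\Gamma/c\le2^{19}e^\varepsilon,\qquad N/p\le2^{14}(\Gamma/c)^{3/2}\le2^{21}e^{3\varepsilon/2}.$$
Now use (1) and $21\ln2<15$.

*Theorem 2(b).* For $\varepsilon=0$ the mechanism is a replacement channel. Otherwise put $t=e^\varepsilon-1\in(0,1)$, $\omega=\omega_0/\operatorname{Tr}\omega_0$ and $c=e^{-\varepsilon}\operatorname{Tr}\omega_0\le1$. By (2), the operator $K=\omega^{-1/2}J_{\mathcal E}\,\omega^{-1/2}$ lies between $c$ and $c+t$.

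Share the canonical purification of $\omega$. Measure the transposes of $E_1=(K-c)/t$ and $E_0=1-E_1$, and apply $\mathrm{RR}_{2,1-t}$ to the outcome. The receiver outputs its system if $y=1$, and a fresh copy of $\omega$ if $y=0$.

The branch $y=1$ has Choi matrix $J_{\mathcal E}+\beta\,I\otimes\omega$, where $\beta=(1-t)/2-c$. Before decoding, the two branches sum to $I\otimes\omega$. So the branch $y=0$ has partial trace $-\beta I$, and after decoding it contributes $-\beta\,I\otimes\omega$. The total is $J_{\mathcal E}$. The privacy ratio is $(1+t)/(1-t)=e^\varepsilon/(2-e^\varepsilon)$.

*Theorem 3.* Apply (7) to an optimal $\omega_0$ in the definition of $\Gamma(\mathcal N)$. This gives the strict inequality $J_{\mathcal N}<2\Gamma(\mathcal N)\,I\otimes\omega$. Lemma 4 with $c=p=0$ and $\Gamma=2\Gamma(\mathcal N)$ proves the first claim. If $\varepsilon^*_{\rm EA}(\mathcal N)<\infty$, then $J_{\mathcal N}>0$ by (2). Lemma 4 then covers a neighbourhood of $\mathcal N$ with the same $N$, and convexity gives error zero. ∎

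### A.5. Proof of Theorem 4

*The mechanism.* Fix $m\ge2^{14}$, and put $\mu=1/m$ and $k=256m^5$. Let $\mathcal P$ be the free product of $k$ copies of $\mathbb M_m$, and let $P_i$ be a rank-one projection in the $i$-th copy. We also write $P_i$ for its image in the matrix model of dimension $d=mq$. In both settings $\operatorname{tr}P_i=\mu$.

As $q\to\infty$, $\operatorname{tr}(\frac mk\sum_iP_i-1)^2\to(m-1)/k$. For large $q$, Lemma 2 therefore gives a POVM $\{G'_i\}$ with
$$G'_i\le\frac{2m}k,\qquad\sum_i\operatorname{tr}[G'_i(1-P_i)]\le4(m/k)^{1/4}=\mu.$$
Define a channel $\mathcal E_q$ with classical output by
$$J_{\mathcal E_q}=\sum_i\big((1-\mu)G'_i+\mu/k\big)\otimes|i\rangle\langle i|.$$
Since $\mu/k\le J_{\mathcal E_q}\le2m/k$, this channel is $\ln(2m^2)$-EA-QDP and has $\Gamma(\mathcal E_q)\le2m$.

We test a channel by applying it to half of a maximally entangled state, reading its output $i$, and measuring $\{P_i,1-P_i\}$ on the reference. The test fails on the outcome $1-P_i$. The channel $\mathcal E_q$ fails with probability at most $2\mu$. Every replacement channel fails with probability $1-\mu$.

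**Lemma 5.** *For all large $q$, if a channel in $\operatorname{Impl}(W)$ fails with probability at most $3\mu$, then $\Gamma(W)>N:=2^{-16}m^2$.*

*Deriving the theorem.* Fix such a $q$. Part (b) follows because a noiseless channel has $\Gamma$ equal to its number of messages.

For (a), take $m=\lfloor(e^\varepsilon/2)^{1/2}\rfloor$. For $\varepsilon\ge21$, this is at least $2^{14}$ and at least $e^{\varepsilon/2}/2$. Suppose that $\mathcal E_q\in\operatorname{Impl}(W)$, and put $c_W=\sum_y\min_xW(y|x)$. Subtracting $\min_xW(y|x)$ from $W(y|x)$ in Definition 2 writes $\mathcal E_q$ as a completely positive map plus $c_W$ times a replacement channel. Hence $c_W(1-\mu)\le2\mu$, and
$$e^{\varepsilon(W)}\ge\Gamma(W)/c_W\ge2^{-18}m^3\ge2^{-21}e^{3\varepsilon/2}.$$
This proves (a).

*Proof of Lemma 5.* Suppose that, for infinitely many $q$, some protocol has $\Gamma(W)\le N$ and fails with probability at most $3\mu$.

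*A witness.* By adding a fixed ancilla to $A'$, we may assume that decoder $y$, followed by reading $i$, is a projective measurement $\{Q_i^y\}_i$. Put
$$w_y=\max_xW(y|x),\qquad n_i=\sum_yw_yQ_i^y,\qquad z_i=n_i(1+n_i)^{-1}.$$
Then $0\le z_i\le1$ and $\sum_iz_i\le N$. For each $x$, the operator $\sum_yW(y|x)Q_i^y$ is bounded by both $n_i$ and $1$. Operator monotonicity of $t/(1+t)$ gives
$$z_i\ge\tfrac12\sum_yW(y|x)Q_i^y.\tag{9}$$

Let $\rho_x$ be the subnormalized state of $RA'$ after outcome $x$ in the test, and let $\tau$ be the initial state of $A'$. Then $\sum_x\rho_x=I/d\otimes\tau$. Add classical registers $Y,Y'$ holding two independent samples from $W(\cdot|x)$, and call the resulting state $\varphi$. For comparison, put $\varphi_0=I/d\otimes\tau\otimes\nu\otimes\nu$, where $\nu(y)=w_y/\Gamma(W)$.

Let $Q_i=\sum_yQ_i^y\otimes|y\rangle\langle y|_Y$, and define $Q_i'$ in the same way using $Y'$. Put
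$$P=\sum_iP_i\otimes Q_i,\quad P'=\sum_iP_i\otimes Q'_i,\quad Z=\sum_i(P_i-\mu)\otimes z_i,\quad V_0=\sum_iQ_iz_iQ_i.$$
Viewing states as functionals, we have four properties.

1. $\varphi\le N^2\varphi_0$, and $\varphi\le N\varphi_0$ on the algebra generated by the $P_i$, $Q_i$ and $z_i$.
2. $\varphi(Z)=0$, because the marginal on $RA'$ is $I/d\otimes\tau$.
3. $\varphi(1-P)=\varphi(1-P')\le3\mu$.
4. $\varphi(V_0)\ge\frac12\varphi(\sum_iQ_iQ'_iQ_i)$, by (9).

*The free limit.* Let $\mathcal Q$ be the universal unital $C^*$-algebra generated by two projective measurements $\{Q_i\},\{Q'_i\}$ and positive contractions $z_i$ with $\sum_iz_i\le N$. It does not depend on $q$ or on the alphabets of $W$. Pull $\varphi$ and $\varphi_0$ back to the algebraic tensor product $\mathcal P\otimes\mathcal Q$, and take limits along a nonprincipal ultrafilter on these $q$. Properties 1–4 persist, and $\varphi_0$ becomes a product state $\operatorname{tr}\otimes\chi$.

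The GNS space of this state is $\mathcal H\otimes\mathcal H'$, with cyclic vector $v\otimes\xi$. By property 1 and the Radon–Nikodym theorem for dominated functionals, $\varphi$ is given by a unit vector $\Phi$ in this space. We write $\langle X\rangle=\langle\Phi,X\Phi\rangle$. By strong density, property 1 also gives
$$\|X\Phi\|\le\sqrt N\,\|X(v\otimes\xi)\|\tag{10}$$
for every $X$ in the von Neumann algebra generated by the $P_i$, $Q_i$ and $z_i$.

Put $s=\sqrt\mu\le2^{-7}$ and $u=1+4\sqrt{N\mu}$. By property 3, $\|(1-P)\Phi\|\le2s$. So for every operator $X$,
$$|\langle PXP\rangle-\langle X\rangle|\le4s\|X\|.\tag{11}$$

*Decomposing the witness.* Let $\bar Q_i=1-Q_i$, and put
$$V=\sum_i\bar Q_iz_iQ_i,\qquad Z'=\sum_i(P_i-\mu)\otimes\bar Q_iz_i\bar Q_i.$$
Split each $z_i$ into its four blocks with respect to $Q_i$. Since $((P_i-\mu)\otimes Q_i)P=(1-\mu)(1\otimes Q_i)P$, we get
$$PZP=(1-\mu)P(V_0+V+V^\dagger)P+PZ'P.\tag{12}$$
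We will show that the $V_0$ term has mean at least about $\frac12$, while all other terms have small mean.

We have $\sum_i\bar Q_iz_i\bar Q_i\le2\sum_i(z_i+Q_iz_iQ_i)\le4N$. For Hermitian contractions $b_i$, Lemma 1 gives $\|\sum_i(P_i-\mu)\otimes b_i\|\le1+2s\|\sum_ib_i^2\|^{1/2}$. Thus $\|Z\|,\|Z'\|\le u$. Property 2 and (11) imply
$$|\langle PZP\rangle|\le4su.\tag{13}$$

*The diagonal term.* Define the projections $e=\sum_ie_i\otimes Q_i$ and $e'=\sum_ie_i\otimes Q'_i$. By (3),
$$\|(1-e)P\|\le\max_i\|\bar e_iP_i\|=s.\tag{14}$$
Hence $\|(1-e)\Phi\|\le3s$, and likewise for $e'$. So $\|e'e\Phi\|\ge1-6s$. Since $ee'e\le1\otimes\sum_iQ_iQ'_iQ_i$, property 4 and (11) give
$$\langle PV_0P\rangle\ge\tfrac12(1-6s)^2-4s\ge\tfrac12-10s.\tag{15}$$

*The term $Z'$.* Each summand $e_j(P_i-\mu)e_l\otimes Q_j\bar Q_iz_i\bar Q_iQ_l$ of $eZ'e$ vanishes. If $i\in\{j,l\}$, its second factor is zero. Otherwise its first factor is zero by (3). Together with (14), this gives
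$$\|PZ'P\|\le2su.\tag{16}$$

*The cross term.* We have $Q_iVQ_i=0$, $\|VQ_i\|\le1$ and $VV^\dagger\le\sum_i\bar Q_iz_i\bar Q_i\le4N$. For an operator $X$ on $\mathcal H'$, write $XP=XeP+X(1-e)P$. Since $Xe=\sum_ie_i\otimes XQ_i$ is a direct sum,
$$\|XP\|\le\max_i\|XQ_i\|+s\|X\|.\tag{17}$$
In particular, $\|VP\|\le u$.

Let $\Pi$ be the spectral projection of $V^\dagger V$ for the interval $(1/\mu,\infty)$. Then $\Pi\le\mu V^\dagger V$, so $\|\Pi Q_i\|\le s$. By (17), $\|\Pi P\|\le2s$, and hence $\|\Pi\Phi\|\le4s$.

Put $\zeta=(1-\Pi)\xi$, so that $\|V\zeta\|^2\le1/\mu$. Using $Q_iVQ_i=0$, we have
$$PVP(v\otimes\zeta)=\mu\sum_jP_jv\otimes Q_jV\zeta+\sum_{j\ne i}P_j(P_i-\mu)v\otimes Q_jVQ_i\zeta.$$
The first sum has squared norm $\mu^3\|V\zeta\|^2\le\mu^2$. In the second sum, different $j$ give orthogonal terms. For fixed $j$, freeness makes the vectors $P_j(P_i-\mu)v$ with $i\ne j$ orthogonal, each of squared norm $\mu^2(1-\mu)$. The second sum therefore has squared norm at most $\mu^2\sum_i\|VQ_i\zeta\|^2\le\mu^2$.

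Applying (10) to $X=PVP(1-\Pi)$ gives
$$|\langle PVP\rangle|\le u\|\Pi\Phi\|+\|PVP(1-\Pi)\Phi\|\le4su+2\mu\sqrt N\le5su.\tag{18}$$

*Contradiction.* Substitute (13), (15), (16) and (18) into (12). Since $su=s+4\mu\sqrt N=s+\frac1{64}$, we obtain
$$(1-\mu)\big(\tfrac12-10s\big)\le16su=16s+\tfrac14.$$
For $s\le2^{-7}$, the left side exceeds $0.42$ and the right side is at most $0.375$. This contradiction proves Lemma 5, and with it Theorem 4. ∎
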